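\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{On the complexity of the variational inequality problem over
the fixed point set of a quasi-shrinking operator in Euclidean space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T:\R^n\to\R^n$ be a quasi-nonexpansive operator which reduces the
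distance $r$ to its fixed point set by at least $D(r)$, where $D(r)/r$ is
positive, nondecreasing and at most $1/8$. We ask how many evaluations are
needed to find, to within $\eps$, the solution of a strongly monotone
variational inequality over $\Fix(T)$ with normalized data. Up to constant
factors, inside and outside the argument of $D$, the answer is $1/D(\eps^2)$
in high dimension, for deterministic and for randomized methods. The
half-space algorithm of Cegielski, Gibali, Reich and Zalas attains this bound
with step sizes that do not depend on $D$. In low dimension $n\ge3$ the answer
for deterministic methods is $n\log(1/D(\eps^2))$. Both lower bounds hold even
if $T$ is nonexpansive and the problem is to project a given point onto
$\Fix(T)$. We also give applications to merely monotone problems and to
linearly regular operators.
\end{abstract}

\section{\textbf{Introduction}}

Given a nonempty, closed and convex set $S\subseteq\R^n$ and an operator
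$\F:\R^n\to\R^n$, the variational inequality problem VIP$(\F,S)$ asks for a
point $x^*\in S$ with
\begin{equation}\label{eq:vip}
\langle \F(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in S.
\end{equation}
If $\F$ is strongly monotone and Lipschitz continuous, then the iteration
$x^{k+1}=P_S(x^k-\tau\F(x^k))$ with a small $\tau>0$ reaches accuracy $\eps$
in $O(\log(1/\eps))$ steps. Often, however, the metric projection $P_S$ is not
available, and one only has an operator $T$ with $\Fix(T)=S$.

Fukushima \cite{F86} replaced $P_S$ by the projection onto a half-space
defined by a subgradient. Yamada and Ogura \cite{YO} proved the convergence of
the hybrid steepest descent method for \emph{quasi-shrinking} operators, which
reduce a distance $r>0$ to $S$ by at least some $D(r)>0$. Cegielski, Gibali,
Reich and Zalas \cite{CGRZ} joined these two lines of work. They showed that in
Euclidean space every cutter satisfying the closedness principle is
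quasi-shrinking on bounded sets, and that one half-space projection per step
suffices for convergence. For extensions to Hilbert space see \cite{CRZ,GRZ}.

These theorems do not say what it costs to give up $P_S$. For the problem of
finding \emph{some} fixed point, there are rates under regularity assumptions
\cite{BNP,BLT} and complexity bounds \cite{HKS,PR}. For the problem of finding
the \emph{particular} fixed point $x^*$, rates are known for various methods
under linear regularity or a Slater condition; see, \textit{e.g.},
\cite{DM,NN,WB}. Without regularity, Zhang et al.\ \cite{ZCXZ} showed that
there is no dimension-free bound for zero-respecting methods in bilevel
optimization. We know of no matching upper and lower bounds for the operators
considered in \cite{CGRZ,YO}.

In this paper we show that the function $D$, which enters \cite{CGRZ,YO} as a
tool in the convergence proofs, determines the complexity of the problem. We
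assume that $D(r)/r$ is nondecreasing and at most $1/8$, that $\F$ is
continuous and strongly monotone on $\R^n$, and that the data are normalized as
in Section \ref{Sec:alg}, where $M$ is a local bound on $\F$. Let
$\N_n(\eps,D)$ be the least number of evaluations with which a deterministic
method can always find $x^*$ to within $\eps$, and put
$K(\eps):=1/D(\eps^2)$. For $\eps\le1/8$ we prove that
\begin{equation}\label{eq:main}
\min\Big\{\frac{K(10\eps)}4,\frac{n-2}3\Big\}\le\N_n(\eps,D)\le
\min\Big\{3M^2K\Big(\frac\eps2\Big),
\Big\lceil3n\log\Big(2MK\Big(\frac\eps3\Big)\Big)\Big\rceil\Big\}.
\end{equation}
Ignoring constant factors in the argument of $K$, we obtain the following
picture.
\begin{itemize}
\item[(i)] If $n\ge K$, then the complexity is of order $K$. It is attained by
the algorithm of \cite{CGRZ}, with the same step sizes for every $D$ (Theorem
\ref{thm:rate}). Thus inertia, accumulated cuts and the like cannot improve its
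worst-case order. If $n$ is at least a large multiple of $K^3\log K$, then
neither can randomization (Theorem \ref{thm:high}).
\item[(ii)] If $3\le n\le K^{1/3}$ and $\eps$ is small, then the complexity is
of order $n\log K$ (Theorems \ref{thm:cog} and \ref{thm:low}). For power
functions $D$ this range extends to $n\le K^{1-\delta}$ for any fixed
$\delta>0$.
\end{itemize}
In the remaining dimensions our bounds differ by at most a logarithmic factor.
As an example of (i), if $D(r)$ is proportional to $r^q$ near $0$, then the best
dimension-free error after $k$ evaluations is of order $k^{-1/(2q)}$.

The lower bounds in (i) and (ii) hold for \emph{nonexpansive} $T$ and for
$\F=I-p$ with a known point $p$. So, once $D$ is fixed, a discontinuous
quasi-nonexpansive operator is no harder than a nonexpansive one. This is the
main difficulty. The arguments of Nemirovski and Yudin \cite{NY}, which we use,
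hide information by revealing only a most violated constraint, and such an
oracle is discontinuous. In Lemma \ref{lem:record} we replace it by a
nonexpansive operator, built from running maxima, which hides later constraints
equally well.

Section \ref{Sec:pre} contains the definitions. The algorithm is recalled in
Section \ref{Sec:alg}. The upper and the lower bounds are proved in Sections
\ref{Sec:con} and \ref{Sec:low}, respectively. In Section \ref{Sec:app} we
treat merely monotone problems and linearly regular operators.

\section{Preliminaries}\label{Sec:pre}

Throughout, $B$ is the closed ball of radius $3$ about the origin, and
$u_0:=(1,0,\dots,0)\in\R^n$.

\begin{definition}
Let $T:\R^n\to\R^n$ and $S:=\Fix(T)\ne\emptyset$. We say that $T$ is
\begin{itemize}
\item[(i)] \texttt{quasi-nonexpansive} if $\|T(x)-z\|\le\|x-z\|$ for all
$x\in\R^n$ and $z\in S$;
\item[(ii)] a \texttt{cutter} if $\|T(x)-z\|^2\le\|x-z\|^2-\|T(x)-x\|^2$ for
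all $x\in\R^n$ and $z\in S$;
\item[(iii)] \texttt{nonexpansive} if it is Lipschitz continuous with constant
$1$.
\end{itemize}
\end{definition}

If $T$ is quasi-nonexpansive, then $S$ is closed and convex, and it is
contained in
\[
H(x):=\{z\in\R^n\mid\|T(x)-z\|\le\|x-z\|\}.
\]
This set is a half-space, or $\R^n$ if $x\in S$, and
$P_{H(x)}(x)=(x+T(x))/2$.

\begin{definition}
A \texttt{modulus} is a function $D:[0,\infty)\to[0,\infty)$ such that $D(0)=0$
and $D(r)/r$ is nondecreasing on $(0,\infty)$ with values in $(0,1/8]$. A
quasi-nonexpansive operator $T$ \texttt{has modulus} $D$ on a set $C$ if
\begin{equation}\label{eq:mod}
\dist(T(x),S)\le\dist(x,S)-D(\dist(x,S))\quad\text{for all }x\in C.
\end{equation}
\end{definition}

Note that \eqref{eq:mod} implies $D(\dist(x,S))\le\|x-T(x)\|$.

\begin{remark}
Let $T$ be a cutter such that $I-T$ is closed at $0$ and $S$ meets the unit
ball. By \cite[Proposition 2.11]{CGRZ}, the nondecreasing function
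\[
D_T(r):=\inf\{\dist(x,S)-\dist(T(x),S)\mid x\in B,\ \dist(x,S)\ge r\}
\]
is positive for $r>0$. The convex function
$D(r):=\frac18\int_0^r\min\{1,D_T(t)\}\,dt$ is a modulus, and $D\le D_T$ on
$[0,4]$. Hence every such $T$ has a modulus on $B$.
\end{remark}

\begin{definition}
A \texttt{deterministic method with $N$ steps} evaluates $\F$ and $T$ at $N$
points and then outputs a point. Each of these $N+1$ points is an arbitrary
function of the values obtained earlier. In a \texttt{randomized method} these
functions are measurable and also depend on a random seed.
\end{definition}

No restriction is placed on storage or on arithmetic work.

\section{The algorithm}\label{Sec:alg}

Fix a number $M\ge5$ and a modulus $D$. We consider VIP$(\F,S)$ with
$S=\Fix(T)$ under the following conditions.

\begin{condition}\label{con:a}
$T$ is quasi-nonexpansive and has modulus $D$ on $B$.
\end{condition}

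\begin{condition}\label{con:b}
$\F$ is continuous, and $\langle\F(x)-\F(y),x-y\rangle\ge\|x-y\|^2$ for all
$x,y\in\R^n$.
\end{condition}

\begin{condition}\label{con:c}
The unique solution $x^*$ satisfies $\|x^*\|\le1$ and $\|\F(x^*)\|\le1$, and
$\|\F(x)\|\le M$ for all $x\in B$.
\end{condition}

The constants $1$ in these conditions can always be obtained by rescaling $x$
and $\F$. We denote by $\N_n(\eps,D)$ the least $N$ for which some deterministic
method with $N$ steps outputs a point within distance $\eps$ of $x^*$ whenever
Conditions \ref{con:a}--\ref{con:c} hold. The method may depend on $n$, $\eps$,
$D$ and $M$. Since $x^*$ can be any point of the unit ball,
$\N_n(\eps,D)\ge1$ for $\eps<1$.

The following is \cite[Algorithm 3.7]{CGRZ}, applied to the cutter $(I+T)/2$
without relaxation and with particular step sizes.

\begin{algorithm}\label{alg}\

\textbf{Initialization}: Let $x^0:=0$.

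\textbf{Iteration step}: Given $x^k$, let $\rho_k:=M/(k+2M^2)$ and
\[
z^k:=\begin{cases}x^k-\rho_k\F(x^k)/\|\F(x^k)\|&\text{if }\F(x^k)\ne0,\\
x^k&\text{otherwise,}\end{cases}
\qquad x^{k+1}:=P_{H(x^k)}(z^k).
\]
\end{algorithm}

\section{Convergence rates}\label{Sec:con}

In this section Conditions \ref{con:a}--\ref{con:c} are in force. Taking
$z=P_S(x)$ in \eqref{eq:vip}, we get
$\langle\F(x^*),x-x^*\rangle\ge-\dist(x,S)$. Hence
\begin{equation}\label{eq:basic}
\langle\F(x),x-x^*\rangle\ge\|x-x^*\|^2-\dist(x,S)\quad\text{for all }x\in\R^n.
\end{equation}
For the sequence generated by Algorithm \ref{alg} we write
$a_k:=\dist(x^k,S)$ and $e_k:=\|x^k-x^*\|$. Since $x^*\in H(x^k)$,
\begin{equation}\label{eq:fejer}
e_{k+1}\le\|z^k-x^*\|\le e_k+\rho_k.
\end{equation}

\begin{lemma}\label{lem:bounded}
For all $k$ we have $a_k\le e_k\le2$. In particular, $x^k\in B$.
\end{lemma}

\begin{proof}
If $e_k\le1$, then $e_{k+1}\le1+\rho_0\le1.1$. If $e_k>1$, then
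$\langle\F(x^k),x^k-x^*\rangle\ge e_k^2-e_k>0$ by \eqref{eq:basic}, so
$e_{k+1}^2\le e_k^2+\rho_k^2$. Since $e_0\le1$ and
$\sum_k\rho_k^2\le M^2/(2M^2-1)\le1$, we obtain $e_k^2\le1.1^2+1<4$.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $r>0$ and $\theta:=D(r)/r$. Then for all $k$,
\[
a_k\le r+\frac{2M^2}{\theta(k+2M^2)}.
\]
\end{lemma}

\begin{proof}
Since $P_{H(x^k)}$ is nonexpansive, $x^{k+1}$ lies within $\rho_k$ of
$(x^k+T(x^k))/2$. The convexity of the distance function and \eqref{eq:mod}
give $a_{k+1}\le a_k-D(a_k)/2+\rho_k$. As $D(t)\ge\theta(t-r)$ for all $t\ge0$,
it follows that
\begin{equation}\label{eq:rec}
a_{k+1}-r\le(1-\theta/2)(a_k-r)+\rho_k.
\end{equation}
The assertion holds for $k=0$ because $a_0\le1$. Assume it for $k$, and put
$j:=k+2M^2$. If $\theta j\le4$, then
$2M^2/(\theta(j+1))\ge10>a_{k+1}$. If $\theta j>4$, then \eqref{eq:rec} yields
\[
a_{k+1}-r\le\frac{2M^2}{\theta j}-\frac{M^2-M}{j}
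\le\frac{2M^2}{\theta j}-\frac{2M^2}{\theta j(j+1)}
=\frac{2M^2}{\theta(j+1)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rate}
Under Conditions \ref{con:a}--\ref{con:c}, the sequence generated by Algorithm
\ref{alg} satisfies
\[
\|x^k-x^*\|^2\le2r+\frac{5M^2r}{(k+2M^2)D(r)}\quad\text{for all }k\ge0
\text{ and }r>0.
\]
In particular, $\|x^k-x^*\|\le\eps$ whenever $k\ge5M^2/(2D(\eps^2/4))$.
\end{theorem}

\begin{proof}
With $\theta$ and $j$ as above, we prove $e_k^2\le2r+5M^2/(\theta j)$ by
induction. The case $k=0$ is clear. Suppose first that $e_k^2>a_k$. By
\eqref{eq:basic}, $\F(x^k)\ne0$ and
$\langle\F(x^k),x^k-x^*\rangle/\|\F(x^k)\|\ge(e_k^2-a_k)/M$. Expanding
$\|z^k-x^*\|^2$ and using Lemma \ref{lem:dist}, we get
\[
e_{k+1}^2\le\Big(1-\frac2j\Big)e_k^2+\frac2ja_k+\frac{M^2}{j^2}
\le2r+\frac{5M^2(j-1)}{\theta j^2}\le2r+\frac{5M^2}{\theta(j+1)}.
\]
Suppose now that $e_k^2\le a_k$. By \eqref{eq:fejer} and $j\ge2M^2\ge50$,
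\[
e_{k+1}^2\le2a_k+2\rho_k^2\le2r+\frac{4M^2+1}{\theta j}
\le2r+\frac{5M^2}{\theta(j+1)}.
\]
For the last assertion take $r=\eps^2/4$.
\end{proof}

In low dimension the classical method of centers of gravity does better. For
cutting plane methods in related settings see \cite{HKS,NOR}. Here $S$ may have
empty interior, and $\F$ is used at infeasible points.

\begin{theorem}\label{thm:cog}
For every modulus $D$ and $0<\eps\le1$,
\[
\N_n(\eps,D)\le\big\lceil3n\log\big(2M/D(\eps^2/8)\big)\big\rceil.
\]
\end{theorem}

\begin{proof}
Let $r:=\eps^2/8$, $\delta:=D(r)/M$ and $N:=\lceil3n\log(2/\delta)\rceil$. Let
$C_0$ be the ball of radius $2$ about the origin. For $0\le k<N$, let $x^k$ be
the center of gravity of $C_k$. If $\|x^k-T(x^k)\|\ge D(r)$, put
$g_k:=x^k-T(x^k)$ and record the inequality
\begin{equation}\label{eq:c1}
\langle g_k,x^k-z\rangle\ge\|g_k\|^2/2.
\end{equation}
Otherwise $\dist(x^k,S)<r$, and we put $g_k:=\F(x^k)$ and record
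\begin{equation}\label{eq:c2}
\langle g_k,x^k-z\rangle\ge\|x^k-z\|^2-r.
\end{equation}
The point $z=x^*$ satisfies the recorded inequality, by quasi-nonexpansivity in
the first case and by \eqref{eq:basic} in the second. If $g_k=0$, then
$\|x^k-x^*\|^2\le r$ and we output $x^k$. Otherwise let
$C_{k+1}:=\{z\in C_k\mid\langle g_k,x^k-z\rangle\ge0\}$. After $N$ steps we
output any $z$ with $\|z\|\le1$ which satisfies all the recorded inequalities.

Suppose that $\|z-x^*\|>\eps$, and let $\bar z:=(z+x^*)/2$. Average the
inequalities for $z$ and $x^*$. In case \eqref{eq:c1} this gives
$\langle g_k,x^k-\bar z\rangle\ge D(r)\|g_k\|/2\ge\delta\|g_k\|$. In case
\eqref{eq:c2} it gives
$\langle g_k,x^k-\bar z\rangle\ge\eps^2/4-r=r\ge\delta\|g_k\|$. So $C_N$
contains the ball of radius $\delta$ about $\bar z$. By Gr\"unbaum's theorem
\cite{Gru}, a half-space whose boundary passes through the center of gravity of
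a convex body contains at most the fraction $1-\exp(-1)<\exp(-1/3)$ of its
volume. Hence $(\delta/2)^n<\exp(-N/3)$, which contradicts the choice of $N$.
\end{proof}

\section{Lower bounds}\label{Sec:low}

Let $d_1,\dots,d_J$ be an ordered list of affine functions on $\R^n$, with
gradients $g_1,\dots,g_J$. Put
\[
h_0:=0,\qquad h_i:=\max\{0,d_1,\dots,d_i\},\qquad\pi_i:=h_i-h_{i-1},
\qquad h:=h_J,
\]
and define the \texttt{record operator} of the list by
\begin{equation}\label{eq:R}
R(x):=x-\sum_{i=1}^J\pi_i(x)g_i.
\end{equation}
A constraint $d_i\le0$ affects $R(x)$ only if it is violated at $x$ by strictly
more than all its predecessors. In particular,
\begin{equation}\label{eq:local}
\text{if }d_i(x)\le h_j(x)\text{ for all }i>j,\text{ then }
R(x)=x-\sum_{i\le j}\pi_i(x)g_i.
\end{equation}

\begin{lemma}\label{lem:record}
Assume that $0<c\le1$ and
\begin{equation}\label{eq:gram}
\Big\|\sum_it_ig_i\Big\|^2\le\sum_it_i^2+c^2\Big(\sum_it_i\Big)^2
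\quad\text{for all }t\in\R^J.
\end{equation}
Then for all $x,x'\in\R^n$,
\begin{equation}\label{eq:ne}
\|R(x)-R(x')\|^2\le\|x-x'\|^2-(1-c^2)(h(x)-h(x'))^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta f:=f(x)-f(x')$. The functions $\pi_i$ and $h_i-d_i$ are
nonnegative, and their product vanishes identically. Hence
$\Delta\pi_i\,\Delta(h_i-d_i)\le0$. With $v:=\sum_i\Delta\pi_i\,g_i$ we obtain
\[
2\langle v,x-x'\rangle=2\sum_i\Delta\pi_i\,\Delta d_i
\ge2\sum_i(\Delta h_i-\Delta h_{i-1})\Delta h_i
=\sum_i(\Delta\pi_i)^2+(\Delta h)^2.
\]
By \eqref{eq:gram}, $\|v\|^2\le\sum_i(\Delta\pi_i)^2+c^2(\Delta h)^2$. Now
expand $\|R(x)-R(x')\|^2=\|x-x'-v\|^2$.
\end{proof}

\begin{lemma}\label{lem:modulus}
Assume \eqref{eq:gram} with $c^2\le1/2$, and let $\langle g_i,u_0\rangle=c$ for
all $i$. Let $Q$ be a nonempty, closed and convex set such that
$w-(h(w)/c)u_0\in Q$ for all $w\in Q$. Put
\[
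S:=\{w\in Q\mid h(w)=0\},\qquad T:=R\circ P_Q.
\]
\begin{itemize}
\item[(i)] $\dist(w,S)\le h(w)/c$ for all $w\in Q$, the operator $T$ is
nonexpansive, and $\Fix(T)=S$.
\item[(ii)] Let $D$ be a modulus and $r>0$. If $c^2\ge4D(r)/r$ and every point
of $Q$ lies within $r/2$ of $S$, then $T$ has modulus $D$ on $\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Passing from $w$ to $w-(h(w)/c)u_0$ lowers each $d_i$ by $h(w)$, so the
latter point is in $S$. By Lemma \ref{lem:record}, $T$ is nonexpansive, and it
clearly fixes the points of $S$. Let $x\in\R^n$ and $w:=P_Q(x)$. Applying
\eqref{eq:ne} to $w$ and $P_S(w)$, we get
\[
\dist(T(x),S)^2\le\dist(w,S)^2-h(w)^2/2\le(1-c^2/2)\dist(w,S)^2.
\]
Therefore
\begin{equation}\label{eq:shrink}
\dist(T(x),S)\le(1-c^2/4)\dist(w,S)\le(1-c^2/4)\dist(x,S),
\end{equation}
and $T$ has no other fixed points.

(ii) Let $t:=\dist(x,S)$. If $t\le r$, then by \eqref{eq:shrink} the distance
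decreases by at least $c^2t/4\ge tD(r)/r\ge D(t)$. If $t>r$, then
\eqref{eq:shrink} gives $\dist(T(x),S)\le r/2$, so it decreases by at least
$t/2\ge D(t)$.
\end{proof}

We first treat high dimensions. Let $N\ge1$ be an integer, and let $c,\sigma>0$
satisfy
\begin{equation}\label{eq:par}
D(4\sigma)/\sigma\le c^2\le1/2.
\end{equation}
Put $J:=2N$ and $\tau:=c\sigma/(6J)$, and write $x=(s,y)\in\R\times\R^{n-1}$.
For an orthonormal system $V=(v_1,\dots,v_J)$ in $\R^{n-1}$, define
\begin{align*}
d_i(s,y)&:=cs-\langle v_i,y\rangle-2i\tau\qquad(1\le i\le J),\\
Q_j&:=\{(s,y)\mid|s|\le\sigma,\ \|y\|\le c\sigma\sqrt J,\
\langle v_i,y\rangle\ge-c\sigma\text{ for }i\le j\}\qquad(0\le j\le J).
\end{align*}
Here $g_i=(c,-v_i)$, so \eqref{eq:gram} holds with equality. On $Q:=Q_J$ we
have $h(s,y)/c\le s+\sigma\le2\sigma$. Hence Lemma \ref{lem:modulus} applies
with $r=4\sigma$. It yields a nonexpansive operator $T_V$ with modulus $D$,
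whose fixed point set we denote by $S_V$. This set contains the origin and the
point
\begin{equation}\label{eq:zV}
z_V:=\Big(\sigma,\sum_{i=1}^J\lambda_iv_i\Big),\qquad
\lambda_i:=c\sigma-2i\tau\in(0,c\sigma),
\end{equation}
at which all the $d_i$ vanish.

\begin{proposition}\label{prop:hide}
Fix $\F$ and a method with $N$ steps. Let $\hat x$ be its output for
$(\F,T_V)$, and consider the assertion
\begin{equation}\label{eq:far}
\|\hat x-(s,y)\|\ge c\sqrt N\,(s-\sigma/2)\quad\text{for all }(s,y)\in S_V.
\end{equation}
\begin{itemize}
\item[(i)] If the method is deterministic and $n\ge3N+2$, then \eqref{eq:far}
holds for some $V$.
\item[(ii)] If the method is randomized and $n\ge600N^3\log(32N^2)$, then for
some $V$ it holds with probability at least $3/4$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $R_j$ be the record operator of $d_1,\dots,d_j$. Consider the auxiliary run
in which the $j$-th point $x^j$ receives the answer $R_j(P_{Q_{j-1}}(x^j))$ in
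place of $T_V(x^j)$. Call its output $x^{N+1}$, and write
$P_{Q_{j-1}}(x^j)=(s_j,w^j)$ for $1\le j\le N+1$. The vector $w^j$ depends only
on $v_1,\dots,v_{j-1}$ and the seed, and $\|w^j\|\le c\sigma\sqrt J$. Suppose
that
\begin{equation}\label{eq:good}
|\langle v_i,w^j\rangle|\le\tau\quad\text{whenever }1\le j\le N+1
\text{ and }j\le i\le J.
\end{equation}
Then $(s_j,w^j)\in Q$, and so $(s_j,w^j)=P_Q(x^j)$. Moreover, for $i>j$,
\[
d_i(s_j,w^j)\le cs_j+\tau-2i\tau\le cs_j-\tau-2j\tau\le d_j(s_j,w^j).
\]
By \eqref{eq:local}, the $j$-th answer equals $T_V(x^j)$. Thus the auxiliary run
is the true run, and $\hat x=x^{N+1}$. Let $(s,y)\in S_V$. Since $P_Q$ is
nonexpansive, $\|\hat x-(s,y)\|\ge\|w^{N+1}-y\|$. For each of the $N$ indices
$i>N$ we have
\[
\langle v_i,y-w^{N+1}\rangle\ge cs-(2J+1)\tau\ge c(s-\sigma/2).
\]
So \eqref{eq:good} implies \eqref{eq:far}.

(i) Choose successively a unit vector $v_i$ orthogonal to $v_1,\dots,v_{i-1}$
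and to all $w^j$ with $j\le\min\{i,N+1\}$. These are at most $3N<n-1$ vectors.

(ii) As in \cite{WS}, choose $V$ uniformly at random. Given the seed and
$v_1,\dots,v_{j-1}$, each $v_i$ with $i\ge j$ is uniformly distributed on the
unit sphere of a space of dimension $n-j$. A uniformly distributed unit vector
$v\in\R^l$ satisfies $\Pr(|\langle v,u\rangle|>t)\le2\exp(-lt^2/2)$ whenever
$\|u\|\le1$ \cite[Lemma 2.2]{Ball}. We use this with $t=1/(6J^{3/2})$ for each
of the at most $J^2$ pairs in \eqref{eq:good}. Then \eqref{eq:good} fails with
probability at most
\[
2J^2\exp\big(-(n-N-1)/(72J^3)\big)\le1/4.
\]
By Fubini's theorem, the same bound holds for some fixed $V$.
\end{proof}

\begin{theorem}\label{thm:high}
Let $D$ be a modulus, let $0<\eps\le1/8$, and let $N$ be an integer with
\[
1\le N\le\frac1{4D(100\eps^2)}.
\]
Let $\F:=I-u_0$. If $n\ge3N+2$, then for every deterministic method with $N$
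steps there is a nonexpansive operator $T$, with modulus $D$ on $\R^n$, such
that Conditions \ref{con:a}--\ref{con:c} hold and the output satisfies
$\|\hat x-x^*\|>\eps$. If $n\ge600N^3\log(32N^2)$, then the same is true, with
probability at least $3/4$, for every randomized method with $N$ steps.
\end{theorem}

\begin{proof}
Put $\sigma:=\max\{25\eps^2,1/(2N)\}\le1/2$ and $c^2:=1/(4N\sigma)\le1/2$. We
have $D(4\sigma)\le1/(4N)$. This is the hypothesis if $\sigma=25\eps^2$, and it
follows from $D(r)\le r/8$ otherwise. So \eqref{eq:par} holds.

The solution of VIP$(\F,S_V)$ is $x^*=P_{S_V}(u_0)$. Since $0\in S_V$,
Condition \ref{con:c} holds. By \eqref{eq:zV},
\[
u_0-z_V=\sum_i\lambda_ig_i+\Big(1-\sigma-c\sum_i\lambda_i\Big)u_0,
\qquad c\sum_i\lambda_i\le2Nc^2\sigma=\frac12.
\]
Thus $u_0-z_V$ is a nonnegative combination of the normals of the constraints
$d_i\le0$ and $s\le\sigma$, which are all active at $z_V$. Hence $x^*=z_V$, and
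\eqref{eq:far} gives
$\|\hat x-x^*\|^2\ge Nc^2\sigma^2/4=\sigma/16>\eps^2$.
\end{proof}

Theorems \ref{thm:rate}, \ref{thm:cog} and \ref{thm:high} prove
\eqref{eq:main}. We now turn to low dimensions.

\begin{proposition}\label{prop:low}
Let $D$ be a modulus, $m:=n-2\ge1$, $0<\eps\le1/40$ and $\sigma:=400\eps^2$.
Let $r\ge4\sigma$ and $c:=2\sqrt{D(r)/r}$. Suppose that $\omega>0$ and an
integer $L\ge1$ satisfy
\begin{equation}\label{eq:omega}
\omega\le\frac r{16}\max\Big\{c,\frac1{\sqrt m}\Big\},\qquad
8m\omega^2\le\sigma,\qquad32^L\le\frac\omega{c\sigma}.
\end{equation}
Let $\F:=I-p$ with $p:=u_0/2$. Then for every deterministic method with $mL$
steps there is a nonexpansive $T$ such that Conditions
\ref{con:a}--\ref{con:c} hold and $\|\hat x-x^*\|>\eps$.
\end{proposition}

\begin{proof}
Write $x=(s,t,y)\in\R\times\R\times\R^m$ and let
\[
Q:=\{(s,t,y)\mid s\le\sigma,\ s\le2\sqrt\sigma\,t,\ \|y\|_\infty\le2\omega\}.
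\]
When the method asks for $T(x)$, we submit the $y$-part of $P_Q(x)$ to the
procedure of Lemma \ref{lem:resist} (see the Appendix), which extends a list of
affine functions $\varphi_i$. We answer with the value at $P_Q(x)$ of the record
operator of the functions
\[
d_i(s,t,y):=c(s-\sigma)+\varphi_i(y)
\]
listed so far.

At the end we form two lists. The first is the list just constructed. The second
has the additional last entry $\varphi\equiv c\sigma$, that is, $d=cs$. By Lemma
\ref{lem:resist}(iii), both satisfy \eqref{eq:gram}. Lemma \ref{lem:modulus}(i)
yields nonexpansive operators $T_1$ and $T_2$ with fixed point sets $S_1$ and
$S_2=S_1\cap\{s\le0\}$. Since $c\sigma\le32^{-L}\omega$, Lemma
\ref{lem:resist}(i) and \eqref{eq:local} show that both operators agree with all
our answers. So the method has the same output for $T_1$ and $T_2$.

Let $y^\dagger$ be the point of Lemma \ref{lem:resist}(ii). Then
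$\|y^\dagger\|^2\le2m\omega^2\le\sigma/4\le1/16$. Let $w=(s,t,y)\in Q$. Lemmas
\ref{lem:modulus}(i) and \ref{lem:resist}(iv) give
$\dist(w,S_2)\le\sigma+2\omega/c$. Since $(\min\{s,0\},t,y^\dagger)\in S_2$, we
also have $\dist(w,S_2)\le\sigma+4\omega\sqrt m$. By \eqref{eq:omega}, one of
these bounds is at most $r/2$. Hence $T_1$ and $T_2$ have modulus $D$, by Lemma
\ref{lem:modulus}(ii). The point $z:=(0,0,y^\dagger)$ lies in both sets, so in
both problems $\|x^*-p\|$ and $\|x^*-z\|$ are at most $\|p-z\|\le3/4$. Thus
Condition \ref{con:c} holds.

The $t$-coordinate of $P_{S_2}(p)$ is $0$. On the other hand,
$(\sigma,\sqrt\sigma/2,y^\dagger)\in S_1$, and its squared distance to $p$ is
\[
1/4-\sigma+\sigma^2+\sigma/4+\|y^\dagger\|^2\le1/4-\sigma/4.
\]
Since $\|(s,t,y)-p\|^2\ge1/4-s$, the point $P_{S_1}(p)$ has $s\ge\sigma/4$, and
so $t\ge\sqrt\sigma/8>2\eps$. The output cannot be within $\eps$ of both
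solutions.
\end{proof}

\begin{theorem}\label{thm:low}
Let $D$ be a modulus, $n\ge3$, $0<\eps\le1/40$ and $K:=1/D(1600\eps^2)$.
\begin{itemize}
\item[(i)] If $n\le K^{1/3}$, then
$\N_n(\eps,D)\ge(n-2)\lfloor\log_{32}(K^{1/12}/8)\rfloor$.
\item[(ii)] If $D(r)=\min\{r^q,r\}/\kappa$ with $q\ge1$ and $\kappa\ge8$, and if
$n\le K$, then
\[
\N_n(\eps,D)\ge(n-2)\big\lfloor\log_{32}\big((K/n)^{1/(q+1)}/4\big)\big\rfloor.
\]
\end{itemize}
Both bounds remain true if only nonexpansive $T$ and $\F=I-u_0/2$ are admitted.
\end{theorem}

\begin{proof}
We may assume that the bound in question is positive. We use Proposition
\ref{prop:low}, where now $K=1/D(4\sigma)$. Each of the following choices
satisfies the first two inequalities in \eqref{eq:omega}.
\begin{itemize}
\item[(a)] $r=4\sigma$ and $\omega=\sigma/(4\sqrt m)$. Then
$\omega/(c\sigma)=\frac14\sqrt{\sigma K/m}$.
\item[(b)] Any $r\ge4\sigma$ with $mrD(r)\le8\sigma$, and $\omega=cr/16$. Then
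$\omega/(c\sigma)=r/(16\sigma)$.
\end{itemize}
For (i), take $r=\sqrt{\sigma/m}$ in (b). This is allowed as soon as the
resulting ratio $1/(16\sqrt{m\sigma})$ is at least $1$. The product of the
ratios in (a) and (b) is $\sqrt K/(64m)\ge K^{1/6}/64$, so one of them is at
least $K^{1/12}/8>1$. For (ii), take $r=4\sigma(K/n)^{1/(q+1)}$ in (b). Since
$4\sigma\le1$, we have $K=\kappa(4\sigma)^{-q}$, and so
$mrD(r)\le nr^{q+1}/\kappa=4\sigma$.
\end{proof}

\begin{remark}
If $T$ is nonexpansive with modulus $D$, then $(I+T)/2$ is a firmly nonexpansive
cutter with modulus $D/2$, and its values carry the same information. So the
lower bounds also apply to firmly nonexpansive operators with modulus $D/2$. We
make no such claim for the smaller class of proximal mappings of convex
functions, nor do we claim that the dependence on $M$ in \eqref{eq:main} is
optimal.
\end{remark}

\section{Applications}\label{Sec:app}

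Suppose first that $\F$ is merely monotone. We call $x$ an
\texttt{$\eps$-solution} of VIP$(\F,S)$ if
\[
\dist(x,S)\le\eps\quad\text{and}\quad
\langle\F(z),x-z\rangle\le\eps\ \text{ for all }z\in S.
\]

\begin{theorem}\label{thm:mono}
Let $D$ be a modulus and $0<\eps\le1/16$. Consider the problems in which
Condition \ref{con:a} holds, $S$ lies in the unit ball, and $\F$ is monotone
with $\|\F\|\le1$ on $B$.
\begin{itemize}
\item[(i)] An $\eps$-solution can be found in
$\lceil4/(\eps D(\eps/2))\rceil$ steps.
\item[(ii)] Let $1\le N\le1/(32\eps D(32\eps))$ and $\F\equiv-u_0$. If
$n\ge3N+2$, then every deterministic method with $N$ steps fails to find an
$\eps$-solution for some such problem with a nonexpansive $T$. If
$n\ge600N^3\log(32N^2)$, then the same is true, with probability at least $3/4$,
for every randomized method.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $r:=\eps/2$, $\theta:=D(r)/r$ and $\rho:=D(r)/4$. Put $x^0:=0$ and
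$x^{k+1}:=P_{H(x^k)}(x^k-\rho\F(x^k))$. As long as $x^k\in B$, inequality
\eqref{eq:rec} holds with $\rho_k=\rho$. By induction, $a_k\le1$ and $x^k\in B$
for all $k$. Let $\bar x$ be the mean of $x^0,\dots,x^{N-1}$, where
$N\ge4/(\eps D(r))$. Summing \eqref{eq:rec}, we get
\[
\dist(\bar x,S)\le\frac1N\sum_{k<N}a_k\le r+\frac2{\theta N}+\frac{2\rho}\theta
\le\eps.
\]
For $z\in S$, monotonicity gives
$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\rho\langle\F(z),x^k-z\rangle+\rho^2$. Summing
again, we get $\langle\F(z),\bar x-z\rangle\le1/(2\rho N)+\rho/2\le\eps$.

(ii) Put $\sigma:=8\eps$ and $c^2:=\max\{D(4\sigma)/\sigma,1/(2N)\}$. Then
\eqref{eq:par} holds. The set $S_V$ lies in the unit ball, because
$\sigma^2+2Nc^2\sigma^2\le2\sigma^2+2N\sigma D(4\sigma)\le1$. Let $\hat x$ be an
$\eps$-solution. Taking $z=z_V$, we see that its first coordinate is at least
$\sigma-\eps$. Hence $\hat x$ lies within $\eps$ of a point $(s,y)\in S_V$ with
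$s\ge\sigma-2\eps$. Then \eqref{eq:far} would give
$\eps\ge2\eps c\sqrt N\ge\sqrt2\,\eps$, which is false. It remains to apply
Proposition \ref{prop:hide}.
\end{proof}

Regularity is often measured by the error bound
\begin{equation}\label{eq:eb}
\dist(x,S)\le\kappa\|x-T(x)\|\quad\text{for all }x\in\R^n,
\end{equation}
known as linear regularity \cite{BNP,CRZ}. On this scale, unlike that of $D$,
the passage from nonexpansive operators to cutters has a price, namely a factor
$\kappa$.

\begin{theorem}\label{thm:eb}
Let $\kappa\ge8$, $0<\eps\le1/8$ and $n\ge\kappa^2/\eps^2$. Consider the problem
of finding $x^*=P_S(p)$ to within $\eps$, where $p$ is given, $\|x^*\|\le1$ and
$\|p-x^*\|\le1$. Up to absolute constant factors, the worst-case number of steps
needed by deterministic methods is
\begin{itemize}
\item[(i)] $\kappa/\eps^2$ for nonexpansive operators satisfying \eqref{eq:eb};
\item[(ii)] $\kappa^2/\eps^2$ for cutters satisfying \eqref{eq:eb}.
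\end{itemize}
\end{theorem}

\begin{proof}
(i) The modulus $D(r)=r/\kappa$ implies \eqref{eq:eb}, so the lower bound follows
from Theorem \ref{thm:high}. For the upper bound we follow Browder's curve
\cite{Bro}. For $0<\lambda\le1/2$, let $w$ be the fixed point of the contraction
$\lambda p+(1-\lambda)T$. Then $w-T(w)=\frac\lambda{1-\lambda}(p-w)$. Since
$I-T$ is monotone, $\langle p-w,w-x^*\rangle\ge0$. Hence
$\|p-w\|\le\|p-x^*\|\le1$ and
\[
\|w-x^*\|^2\le\langle p-x^*,w-x^*\rangle\le\dist(w,S)\le2\kappa\lambda.
\]
With $\lambda=4^{-j}/(8\kappa)$ we have $\|w-x^*\|\le2^{-j-1}$, and
$\lceil2/\lambda\rceil$ iterations of the contraction divide the distance to $w$
by more than $5$. They therefore take a point within $2^{1-j}$ of $x^*$ to a
point within $2^{-j}$ of $x^*$. Starting from the origin and using
$j=1,\dots,\lceil\log_2(1/\eps)\rceil$, we need $O(\kappa/\eps^2)$ steps.

(ii) Such a cutter satisfies $\dist(T(x),S)^2\le(1-\kappa^{-2})\dist(x,S)^2$, so
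it has modulus $r/(2\kappa^2)$. Theorem \ref{thm:rate} with $M=5$ gives the upper
bound. The lower bound is the classical argument of \cite{NY}. Put
$c:=\sqrt2/\kappa$, $N:=\lfloor1/(10c^2\eps^2)\rfloor$ and
$\eta:=Nc^2\in[1,1/(10\eps^2)]$. Let $p:=u_0$, and let $S$ be the cone defined by
$cs\le\langle v_i,y\rangle$ for $i\le2N$, with orthonormal $v_i$. Let $T(x)$ be
the projection of $x$ onto the first of these half-spaces which is farthest from
$x$. This is a cutter. If $h(x)\ge0$ is the largest violation, then
$\|x-T(x)\|\ge h(x)/\sqrt2\ge c\dist(x,S)/\sqrt2$, which is \eqref{eq:eb}.

Choose $v_i$ orthogonal to the $y$-parts of the first $\min\{i,N+1\}$ points
produced by the method, the output being the last. This is possible because the
$j$-th answer then depends only on $v_1,\dots,v_j$. As in the proof of Theorem
\ref{thm:high}, $x^*=(\sigma,c\sigma\sum_iv_i)$, now with $\sigma=1/(1+2\eta)$.
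So the squared error is at least
$Nc^2\sigma^2=\eta/(1+2\eta)^2\ge1/(9\eta)>\eps^2$.
\end{proof}

\section{Appendix}

The following lemma is a version of the resisting oracle of Nemirovski and Yudin
\cite{NY}. We prove it because we need property (iii).

\begin{lemma}\label{lem:resist}
Let $m,L\ge1$ be integers and $\omega>0$. There is a procedure which receives
$mL$ points of $\R^m$, one at a time, and after each of them appends finitely
many affine functions to a list $\varphi_1,\varphi_2,\dots$, in such a way that
the final list has the following properties.
\begin{itemize}
\item[(i)] At each received point, the maximum of the functions listed up to and
including that round is at least $32^{-L}\omega$, and no later function exceeds
it there.
\item[(ii)] There is $y^\dagger$ with $\|y^\dagger\|_\infty\le4\omega/3$ and
$\varphi_i(y^\dagger)\le0$ for all $i$.
\item[(iii)] $\|\sum_it_i\nabla\varphi_i\|^2\le\sum_it_i^2$ for all real $t_i$.
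\item[(iv)] $\varphi_i(y)\le2\omega$ for all $i$ whenever
$\|y\|_\infty\le2\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\omega_\nu:=4^{-\nu}\omega$, $\beta_\nu:=8^{-\nu}/2$,
$\gamma_\nu:=\beta_\nu\omega_\nu/2$ and $b^0:=0$. There are phases
$\nu=0,\dots,L-1$, each of $m$ rounds. The first round of phase $\nu$ begins by
appending the $2m$ \emph{walls}
\[
y\mapsto\gamma_\nu+\beta_\nu\big(\pm(y_l-b^\nu_l)-2\omega_\nu\big),
\qquad l=1,\dots,m.
\]
For each received point $\bar y$, choose an index $l$ which maximizes
$|\bar y_l-b_l^\nu|$ among those not yet chosen in this phase. Choose
$\xi_l\in\{-1,1\}$ with $\xi_l(\bar y_l-b^\nu_l)\ge0$, and append the \emph{cut}
\[
y\mapsto\gamma_\nu+\beta_\nu\xi_l(y_l-b^\nu_l).
\]
At the end of the phase put $b^{\nu+1}:=b^\nu-\omega_\nu\xi$.

All the functions of phase $\nu$ are bounded above by
$E_\nu(y):=\gamma_\nu+\beta_\nu\|y-b^\nu\|_\infty$. With
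$u:=\|y-b^\nu\|_\infty$ we have
\begin{equation}\label{eq:E}
E_{\nu+1}(y)\le\frac{\gamma_\nu}{32}+\frac{\beta_\nu}8(u+\omega_\nu)
\le\gamma_\nu+\beta_\nu\max\{0,u-2\omega_\nu\}\le E_\nu(y).
\end{equation}
In particular, $\varphi_i\le E_0$ for all $i$, which gives (iv).

Let $\bar y$ be received in phase $\nu$. Its cut has value at least
$\gamma_\nu\ge32^{-L}\omega$ at $\bar y$. By the choice of $l$, no later cut of
the same phase is larger there. The largest wall of this phase has the value
$\gamma_\nu+\beta_\nu(\|\bar y-b^\nu\|_\infty-2\omega_\nu)$ at $\bar y$. So, by
\eqref{eq:E}, no function of a later phase exceeds the current maximum at
$\bar y$. This proves (i).

Let $y^\dagger:=b^L$. Then $\|y^\dagger\|_\infty\le4\omega/3$ and
$\|y^\dagger-b^{\nu+1}\|_\infty\le\omega_\nu/3$. Hence every wall and every cut
of phase $\nu$ is at most $\gamma_\nu-2\beta_\nu\omega_\nu/3<0$ at $y^\dagger$,
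which proves (ii).

Finally, each $\varphi_i$ depends on one coordinate, and in phase $\nu$ each
coordinate occurs in three functions, with slopes $\pm\beta_\nu$. Since
$3\sum_\nu\beta_\nu^2<1$, the Cauchy--Schwarz inequality in each coordinate
gives (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in:
\textit{Flavors of Geometry}, Cambridge University Press, 1997, 1--58.

\bibitem{BNP} H. H. Bauschke, D. Noll and H. M. Phan, Linear and strong
convergence of algorithms involving averaged nonexpansive operators,
\textit{J. Math. Anal. Appl.} \textbf{421} (2015), 1--20.

\bibitem{BLT} J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for
averaged fixed point iterations in common fixed point problems,
\textit{SIAM J. Optim.} \textbf{27} (2017), 1--33.

\bibitem{Bro} F. E. Browder, Convergence of approximants to fixed points of
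nonexpansive nonlinear mappings in Banach spaces,
\textit{Arch. Rational Mech. Anal.} \textbf{24} (1967), 82--90.

\bibitem{CGRZ} A. Cegielski, A. Gibali, S. Reich and R. Zalas, An algorithm for
solving the variational inequality problem over the fixed point set of a
quasi-nonexpansive operator in Euclidean space, arXiv:1304.0690 (2013).

\bibitem{CRZ} A. Cegielski, S. Reich and R. Zalas, Regular sequences of
quasi-nonexpansive operators and their applications, arXiv:1710.00534.

\bibitem{DM} R. D\'{\i}az Mill\'an, A projection-free algorithm for variational
inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640 (2026).

\bibitem{F86} M. Fukushima, A relaxed projection method for variational
inequalities, \textit{Math. Programming} \textbf{35} (1986), 58--70.

\bibitem{GRZ} A. Gibali, S. Reich and R. Zalas, Outer approximation methods for
solving variational inequalities in Hilbert space, arXiv:1702.00812 (2017).

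\bibitem{Gru} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies
by hyperplanes, \textit{Pacific J. Math.} \textbf{10} (1960), 1257--1261.

\bibitem{HKS} Z. Huang, L. Khachiyan and K. Sikorski, Approximating fixed points
of weakly contracting mappings, \textit{J. Complexity} \textbf{15} (1999),
200--213.

\bibitem{NN} A. Nedi\'c and I. Necoara, Random minibatch subgradient algorithms
for convex problems with functional constraints, \textit{Appl. Math. Optim.}
\textbf{80} (2019), 801--833.

\bibitem{NOR} A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for
computational problems with convex structure, \textit{Math. Oper. Res.}
\textbf{35} (2010), 52--78.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \textit{Problem Complexity and
Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for
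fixed-point iterations, \textit{Proceedings of the 39th International Conference
on Machine Learning}, 2022.

\bibitem{WB} M. Wang and D. P. Bertsekas, Incremental constraint projection
methods for variational inequalities, \textit{Math. Program.} \textbf{150}
(2015), 321--363.

\bibitem{WS} B. Woodworth and N. Srebro, Lower bound for randomized first order
convex optimization, arXiv:1709.03594 (2017).

\bibitem{YO} I. Yamada and N. Ogura, Hybrid steepest descent method for
variational inequality problem over the fixed point set of certain
quasi-nonexpansive mappings, \textit{Numer. Funct. Anal. Optim.} \textbf{25}
(2004), 619--655.

\bibitem{ZCXZ} H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained
algorithm solves convex simple bilevel problems, arXiv:2409.06530 (2024).

\end{thebibliography}

\end{document}
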